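\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\rmax}{r_{\tt max}}
\newcommand{\gap}{\mathrm{gap}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{An Additive Regret Bound for Budgeted Bandits\\ with Infinitely Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Service guarantees and fairness rules often consist of infinitely many constraints, one for every deadline or every subgroup. We study bandits with $K$ arms, random costs, a budget $B$, and an arbitrary family of time-average penalty constraints. Let $d$ be the statistical complexity of the family, for example its VC dimension. Estimating the family separately on each arm leads to regret of order $\sqrt{KdB}$. We prove that the two complexities only add. A policy that finds one empirically most violated constraint per round achieves $O(\sqrt{(K+d)B\log K})$ regret, and zero violation of all constraints simultaneously, once $B$ is of order $(K+d)\log K$. Conversely, regret $\Omega(\sqrt{(K+d)B})$ is unavoidable, and for $d\ge K$ the budget threshold is optimal, including its logarithm. The design rests on a Lyapunov function that divides the weight of each arm by its number of pulls. The same method learns from $K$ distributions to accuracy $\gamma$ with $O((K+d)\log K/\gamma^2)$ samples, which replaces the polylogarithmic factor in the known bound by a single $\log K$.
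\end{abstract}

\section{Introduction}
Bandit algorithms are used to allocate time, energy and money among alternatives of unknown quality. Such allocations are usually subject to a hard budget and to requirements on the average quality of the outcomes. Cayci, Zheng and Eryilmaz \cite{cze} formulated a general model of this kind, with random costs and one penalty constraint. They obtained $O(\sqrt{KB\log B})$ regret and zero violation for large $B$ by Lyapunov drift minimization, and proposed multiple constraints as a next step.

In the motivating applications, the natural requirements do not form a short list. A scheduler may have to control the entire delay distribution of every class of traffic. A hiring platform may have to be fair to every subgroup that a simple rule can describe \cite{kearns}. There is then no way to keep a virtual queue for each constraint. One can instead estimate all constraints on each arm, but this pays for the complexity of the constraint family $K$ times.

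We ask whether it is enough to pay once. The controller must then find a feasible mixture of arms without learning which constraints the individual arms satisfy, and the samples that it takes along the way must themselves be nearly feasible and nearly optimal. We show that this is possible for every constraint family.

\subsection{Main Contributions}
\begin{itemize}
\item \textit{Additive regret:} We obtain $O(\sqrt{(K+d)B\log K})$ regret and zero violation, where $d$ is defined by the ordinary Rademacher complexity of the constraint family (Theorem~\ref{thm:main}). Without a Slater condition, regret and cumulative violation are both $\widetilde O(\sqrt{(K+d)B})$ (Theorem~\ref{thm:noslater}).
\item \textit{A Lyapunov function that pays for estimation:} Dividing exponential weights by pull counts creates a negative drift that matches the variance bound of the empirical mixture. This drift cancels the overfitting of the empirically most violated constraint (Theorem~\ref{thm:game}). It also improves the sample complexity of multi-distribution learning (Corollary~\ref{cor:mdl}).
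\item \textit{Lower bounds:} The regret bound is optimal within $\sqrt{\log K}$, including its dependence on the Slater margin. For halfspace constraints, no policy can guarantee zero violation before the budget reaches order $d\log K$ (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}
Bandits with knapsacks were introduced in \cite{bks} and extended to convex constraints in \cite{ad}. These works, like \cite{cze}, rely on confidence bounds for the individual arms. For a family of complexity $d$, such a bound has width $\sqrt{d/n}$ after $n$ pulls, and the widths sum to order $\sqrt{KdB}$. Bandit objectives that depend on the whole outcome distribution are studied in \cite{cassel,carrasco}, under regularity conditions on the objective.

Lagrangian methods \cite{immorlica,slivkins} let a bandit algorithm play against an online learner over the constraints. For a finite list of $m$ constraints, this approach gives rates that are additive in $K$ and $\log m$, up to logarithms. The argument does not extend to VC classes, because online learning of a VC class under $K$ unknown distributions can itself cost order $\sqrt{KdT}$ in $T$ rounds \cite{wu}. We use no online learner over the constraints.

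The closest work in technique is on multi-distribution learning \cite{hjz}. Answering a question of \cite{ahz}, Zhang et al.\ \cite{zhang} proved that $(K+d)\gamma^{-2}\,\mathrm{polylog}(K,d,1/\gamma)$ samples suffice. Peng \cite{peng} independently obtained a slightly weaker bound. From \cite{zhang} we take the scheme of playing exponential weights against an empirical best response on reused samples, and the variance bound $\sum_kw_k^2/n_k$. Their algorithm samples every distribution in every round and is charged only for the number of samples, so it does not control regret. Used as an exploration phase, a sample bound of this form leads only to a $B^{2/3}$ rate. Their proof requires a detailed study of the trajectory of the weights, which our count normalization makes unnecessary. Logarithmic overheads in the realizable version of that problem are studied in \cite{czz}.

Our update builds on Exp3 \cite{auer}, with a logarithmic loss estimate related to those of \cite{neu}. Negative regret terms were used to cancel other errors in \cite{corral}, where they come from increasing learning rates. An analogy with online fractional covering \cite{bn} suggested that the overhead should be $\log K$.

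\section{Reward Maximization under a Family of Constraints}\label{sec:problem}
There are $K\ge2$ arms, indexed by $\bK=\{1,\dots,K\}$. Each pull of arm $k$ reveals an independent outcome $Z$ with unknown law $P_k$. The outcome has cost $x(Z)$, reward $r(Z)$, and a penalty $y(Z)$ for every $y$ in a nonempty family $\cY$. All these functions are known and take values in $[0,1]$. Each penalty has a level $c_y\in[0,1]$. We take $\cY$ countable to avoid questions of measurability. The model of \cite{cze} has $|\cY|=1$.

We write $P_kf=\int f\,dP_k$, and $P_w=\sum_kw_kP_k$ for a nonnegative vector $w$. The letter $C$ denotes a universal constant that may change between occurrences.

A \emph{causal policy} $\pi$ chooses each arm from past observations and internal randomness. Let $Z_1,Z_2,\dots$ be its outcomes. Given a budget $B\ge1$, it stops after
\[
N^\pi(B)=\inf\Big\{n:\sum_{i\le n}x(Z_i)>B\Big\}
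\]
pulls and earns ${\tt REW}^\pi(B)=\sum_{n\le N^\pi(B)}r(Z_n)$.

\begin{definition}[Regret and constraint-violation]
Let $D_y^\pi(B)=B^{-1}\sum_{n\le N^\pi(B)}y(Z_n)-c_y$, and define
\[
D^\pi(B)=\sup_{y\in\cY}\bE\big[D^\pi_y(B)\big],\qquad
\overline D^\pi(B)=\bE\Big[\sup_{y\in\cY}D^\pi_y(B)\Big].
\]
Let ${\tt OPT}(B)$ be the supremum of $\bE[{\tt REW}^\pi(B)]$ over causal policies with $D^\pi(B)\le0$. The regret is ${\tt REG}^\pi(B)={\tt OPT}(B)-\bE[{\tt REW}^\pi(B)]$.
\end{definition}

Clearly $D^\pi\le\overline D^\pi$. Our upper bounds hold for $\overline D^\pi$ and our lower bounds for $D^\pi$.

\begin{definition}[Rademacher complexity]
For a function class $\cH$ and independent uniform signs $\sigma_i$, let
\[
\Rad_T(\cH)=\sup_{z_1,\dots,z_T}\bE\sup_{h\in\cH}\Big|\sum_{i=1}^T\sigma_ih(z_i)\Big|.
\]
\end{definition}

This quantity is nondecreasing and subadditive in $T$. The constants in the following assumptions are known to the controller.

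\begin{assumption}[Bounded rates]\label{as:rates}
There are $\mu>0$ and $\rmax\ge1$ with $P_kx\ge\mu$ and $P_kr\le\rmax P_kx$ for all $k\in\bK$.
\end{assumption}

\begin{assumption}[Complexity]\label{as:rad}
With $T=\lceil2B/\mu\rceil$, we have $\Rad_T(\cY)\le\sqrt{dT}$.
\end{assumption}

\begin{assumption}[$\epsilon$-Slater condition]\label{as:slater}
There are $\epsilon>0$ and an unknown vector $q\ge0$ with $P_qx=1$ and $P_qy\le c_y-\epsilon$ for all $y\in\cY$.
\end{assumption}

Assumption~\ref{as:rad} excludes no family, since $d$ may depend on $T$. For $m$ constraints it holds with $d=2\log(2m)$. For indicator functions of VC dimension $v\ge1$ it holds for every $T$ with $d=O(v)$ \cite[Chapter 5]{wainwright}. Assumption~\ref{as:slater} implies $\epsilon\le c_y\le1$.

\paragraph{Application to Wireless Scheduling with Delay Profiles:}
Suppose that the arms are channels and that an outcome records the transmission time $X$ and a feature vector $\xi\in\mathbb R^v$ of the packet. The penalty in \cite{cze} counts the packets that miss a single deadline. With the penalties $\I\{X>u,\ \xi\in S\}$, where $u$ ranges over deadlines and $S$ over halfspaces, the operator can prescribe a delay profile for every linearly defined class of traffic. This family has $d=O(v)$. Its online complexity is unbounded, as is already true of the deadlines alone.

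\section{Outline of the Design Methodology and Main Results}

\paragraph{(i) From the Stationary Oracle to a Zero-Sum Game:}
In Section~\ref{sec:oracle} we bound ${\tt OPT}(B)$ by a linear program. We then express that program as $\min_wF(w)$, where $F(w)=\sup_{h\in\cH}P_wh$ and $\cH$ has essentially the complexity of $\cY$. The suboptimality of a mixture in this game controls both its lost reward and its violation.

\paragraph{(ii) Count-Normalized Lyapunov Design:}
In Section~\ref{sec:count} we play the game against the function that is worst on the data. Suppose that arm $k$ has been pulled $n_k$ times. The estimation error at the mixture $w$ is then roughly $\sqrt{(K+d)\chi}$, where $\chi=\sum_kw_k^2/(n_k+2)$. For a general sequence of mixtures, the sum of $\chi$ over time can be of order $K$ or more, which produces the product $Kd$. We use the Lyapunov function
\begin{equation}\label{eq:lyap}
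L=\log\sum_k\frac{e^{-Q_k}}{1+n_k},
\end{equation}
where $Q_k$ accumulates the estimated losses of arm $k$. The denominators contribute about $-\chi$ to the drift in each round. Over $T$ rounds they lower $L$ by at most $\log(1+T)$, and all but $O(\log K)$ of this is accounted for by the smallest possible values of $\chi$.

\paragraph{(iii) Online Policy under the Budget:}
In Section~\ref{sec:add} we combine these steps and tighten the levels by $\delta=\Theta(\sqrt{(K+d)\log K/B})$. This gives $O(\sqrt{(K+d)B\log K})$ regret with zero violation. Section~\ref{sec:lower} contains the lower bounds.

\section{Stationary Randomized Oracle and the Penalty Game}\label{sec:oracle}
The optimal stationary reward rate is
\begin{equation}\label{eq:lp}
\rho^*=\max\{P_pr:\ p\ge0,\ P_px=1,\ P_py\le c_y\text{ for all }y\in\cY\}.
\end{equation}
To remove ratios from the problem, we add a fictitious arm $0$, in the manner of the null arm of \cite{bks}. Its outcome has zero cost, reward and penalties. A round in which it is selected is an internal step of the controller, and no pull takes place.

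\begin{definition}[Penalty Game]\label{def:game}
For $\delta\in[0,\epsilon/2]$ and $V=\epsilon/(6\rmax)$, let
\[
\cG=\{y-(c_y-\delta)x:y\in\cY\}\cup\{x-\mu,\ \mu-x\}.
\]
For a probability vector $w$ on $\{0\}\cup\bK$, define
\[
G(w)=\sup_{g\in\cG}P_wg,\qquad \Phi(w)=G(w)-VP_wr,\qquad \gap(w)=\Phi(w)-\min\Phi.
\]
\end{definition}

All members of $\cG$ take values in $[-1,1]$, and $G(w)\ge|P_wx-\mu|\ge0$.

\begin{proposition}[Optimality Gap]\label{prop:oracle}
Under Assumption~\ref{as:rates}, if \eqref{eq:lp} is feasible, then ${\tt OPT}(B)\le\rho^*(B+1)$. If Assumption~\ref{as:slater} also holds, then every $w$ satisfies
\[
G(w)\le2\,\gap(w),\qquad (1-\delta/\epsilon)\rho^*P_wx-P_wr\le\gap(w)/V.
\]
\end{proposition}

The proof is in Appendix~\ref{app:oracle}.

\section{Algorithm Design Based on a Count-Normalized Lyapunov Function}

\subsection{Design of the Game Algorithm {\tt LyCount}}\label{sec:count}
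In this subsection there is no budget. We have $K\ge2$ arms, a horizon $T$, and a class $\cH$ of $[0,1]$-valued functions with $\Rad_T(\cH)\le\sqrt{dT}$. Let $F(w)=\sup_{h\in\cH}P_wh$, and let $F^*$ be its minimum over probability vectors. Given a confidence parameter $\kappa\ge\log(2K)$, set
\begin{equation}\label{eq:par}
\Lambda=K+d+\kappa,\qquad \eta=\sqrt{\frac{\kappa}{\Lambda T}},\qquad \Gamma=\sqrt{\kappa\Lambda T}.
\end{equation}

\begin{definition}[Empirical Law]
If arm $k$ has been pulled $n_k\ge1$ times, $\widehat P_k$ is the empirical law of its first $2^{\lfloor\log_2n_k\rfloor}$ outcomes. If $n_k=0$, then $\widehat P_k=0$.
\end{definition}

\begin{algorithm}[H]
\caption{{\tt LyCount}}
\begin{algorithmic}[1]
\State \textbf{Input:} $K,\cH,T,d,\kappa$. Set $Q_k=0$ and $n_k=0$ for every arm.
\For{$t=1,\dots,T$}
\State Let $w_t$ be the probability vector with $w_{t,k}\propto e^{-Q_k}/(1+n_k)$.
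\State Find $h_t\in\arg\max_{h\in\cH}\sum_kw_{t,k}\widehat P_kh$.
\State Draw $I_t\sim w_t$, pull arm $I_t$, and observe $Z_t$.
\State $Q_{I_t}\gets Q_{I_t}+\log\big(1+\eta h_t(Z_t)/w_{t,I_t}\big)$ and $n_{I_t}\gets n_{I_t}+1$.
\EndFor
\end{algorithmic}
\end{algorithm}

We assume that the maximum is attained. An error of $T^{-1/2}$ in each maximization would only change the constants below.

\emph{Intuition:} The function $h_t$ can be misleading when $w_t$ puts much weight on an arm with few samples. In exactly this situation, a pull makes $1/(1+n_k)$ fall by a large factor. Rounds with a large estimation error are therefore rounds with a large decrease of \eqref{eq:lyap}.

\begin{theorem}[Performance Bounds for {\tt LyCount}]\label{thm:game}
For every $s\ge0$, with probability at least $1-e^{-s}$ the following holds for all $\tau\le T$. Each of the three quantities
\[
\sum_{t\le\tau}F(w_t),\qquad \sum_{t\le\tau}h_t(Z_t),\qquad \min_k\sum_{t\le\tau}P_kh_t
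\]
is within $C\Gamma(1+s/\kappa)$ of $\tau F^*$.
\end{theorem}

The proof is in Appendix~\ref{app:count}. The first quantity measures the quality of the mixtures that are actually played. The third gives a learning guarantee.

\begin{corollary}[Multi-Distribution Learning]\label{cor:mdl}
Suppose that $\Rad_T(\cH)\le\sqrt{dT}$ for all $T$, and let $\gamma,\alpha\in(0,1/2]$. With
\[
T=O\Big(\frac{(K+d+\log(1/\alpha))\log(K/\alpha)}{\gamma^2}\Big)
\]
samples and maximizations, the average $\bar h=T^{-1}\sum_th_t$ satisfies $\min_kP_k\bar h\ge\sup_{h\in\cH}\min_kP_kh-\gamma$ with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
Take $s=\kappa=\log(2K/\alpha)$ in Theorem~\ref{thm:game}, and use $F^*\ge\sup_h\min_kP_kh$.
\end{proof}

When $h$ is the indicator that a classifier is correct, $P_k\bar h$ is the accuracy of a randomized classifier on $P_k$, and this is the problem of \cite{ahz,zhang,peng}. At fixed confidence, the bound has no logarithm of $d$ or $1/\gamma$.

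\subsection{Design of the Budgeted Policy {\tt LyAdd}}\label{sec:add}
We return to the model of Section~\ref{sec:problem}, with $T=\lceil2B/\mu\rceil$. Let $\cH=\{(2+g-Vr)/3:g\in\cG\}$. This class is $[0,1]$-valued, and $F(w)-F^*=\gap(w)/3$. Treating the multiples of $1$, $x$ and $r$ separately gives $\Rad_T(\cH)\le(\sqrt d+5)\sqrt T/3\le\sqrt{(d+8)T}$.

\begin{algorithm}[H]
\caption{{\tt LyAdd}}
\begin{algorithmic}[1]
\State \textbf{Input:} $B,K,\cY,(c_y),d,\mu,\rmax,\epsilon,\delta,\kappa$.
\While{the total cost is at most $B$}
\State Start a fresh run of ${\tt LyCount}(K+1,\cH,T,d+8,\kappa)$ on the arms $\{0\}\cup\bK$.
\State Follow it for $T$ rounds, or until the total cost exceeds $B$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{remark}\normalfont
Three features of {\tt LyAdd} are worth noting.
\begin{enumerate}
\item The family $\cY$ is accessed only by finding the most violated constraint on a weighted sample, once per round, and evaluating it. The other updates take $O(K)$ operations.
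\item With high probability the first run exhausts the budget.
\item The analysis bounds $\sum_tG(w_t)$, a sum of nonnegative terms. It does not use slack in one round to offset the violation of a tightened constraint in another.
\end{enumerate}
\end{remark}

\begin{theorem}[Performance Bounds for {\tt LyAdd}]\label{thm:main}
There is a universal constant $C_0$ with the following property. Let Assumptions~\ref{as:rates}--\ref{as:slater} hold. Fix $\alpha\in(0,1/2]$, set $\kappa=\log(2K/\alpha)$, and define $\Gamma$ by \eqref{eq:par}. If $B\ge C_0\Gamma$ and $\delta\in[0,\epsilon/2]$, then $\pi={\tt LyAdd}$ satisfies
\[
{\tt REG}^\pi(B)\le\frac{\rmax}{\epsilon}(C_0\Gamma+\delta B),\qquad
\overline D^\pi(B)\le\frac{C_0\Gamma}{B}-\delta.
\]
Moreover, $\sup_yD_y^\pi(B)\le C_0\Gamma/B-\delta$ with probability at least $1-\alpha$.

In particular, take $\alpha=1/K$ and $\delta=C_0\Gamma/B$. For every $B\ge C(K+d)\log K/(\mu\epsilon^2)$,
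\[
{\tt REG}^\pi(B)=O\Bigg(\frac{\rmax}{\epsilon}\sqrt{\frac{(K+d)B\log K}{\mu}}\Bigg),\qquad \overline D^\pi(B)\le0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Thus any family with $d=O(K)$ enjoys the same bound as a single constraint. For a single constraint, the theorem replaces the factors $\sqrt{\log B}$ and $\mu^{-2}$ in \cite{cze} by $\sqrt{\log K}$ and $\mu^{-1/2}$.

The Slater condition provides the room needed for zero violation. Additivity does not depend on it.

\begin{theorem}[Performance Bounds without the Slater Condition]\label{thm:noslater}
Let Assumptions~\ref{as:rates} and \ref{as:rad} hold, and let \eqref{eq:lp} be feasible. Fix $\alpha\in(0,1/2]$, set $\kappa=\log(2KT/\alpha)$, and define $\Gamma$ by \eqref{eq:par}. There is a policy $\pi$, with one maximization per round, such that if $B\ge C\Gamma\log T$, then with probability at least $1-\alpha$,
\[
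{\tt REW}^\pi(B)\ge\rho^*B-C\rmax\Gamma\log T,\qquad \sup_yD_y^\pi(B)\le\frac{C\Gamma\log T}{B}.
\]
\end{theorem}

The policy and the proof are in Appendix~\ref{app:noslater}.

\section{Lower Bounds}\label{sec:lower}
Both lower bounds use unit costs, so that $\mu=\rmax=1$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $v\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Let $K\ge3$, $\epsilon\in(0,1/4]$ and $B\ge C(K+v)/\epsilon^2$. There is a constraint family of VC dimension at most $v$ with the following property. Any policy with $D^\pi(B)\le0$ on all $\epsilon$-Slater instances has ${\tt REG}^\pi(B)\ge\sqrt{(K+v)B}/(C\epsilon)$ on one of them.
\item[(b)] Let $K\ge25$ and $B+1\le\frac v2\lfloor\log_{25}K\rfloor$. There is a family of halfspace constraints of VC dimension at most $v$ such that every policy has $D^\pi(B)\ge1/8$ on some $\frac14$-Slater instance.
\end{enumerate}
\end{theorem}

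The proof is in Appendix~\ref{app:lower}. Consider the worst family of VC dimension $v\ge K$, with unit costs and $\epsilon=1/4$. By Theorems~\ref{thm:main} and \ref{thm:lower}(b), the smallest budget at which zero violation can be guaranteed is $\Theta(v\log K)$. Part (b) also shows that any bound $B\,D^\pi(B)\le f(K)\sqrt{(K+v)B}$ that is valid for all $v$ and $B$ must have $f(K)=\Omega(\sqrt{\log K})$.

\section{Conclusion}
In budgeted bandits, the cost of learning the arms and the cost of learning the constraints add, for every constraint family. Dividing the weights by the pull counts is enough to achieve this, with one search for a violated constraint per round. The overhead $\log K$ is necessary at the budget where feasibility first becomes attainable. We have not determined whether it persists at much larger budgets, or whether the dependence on $\mu$ is optimal. Additivity for structured infinite sets of arms also remains open.

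\appendix

\section{Preliminary Results}
Let $\cF_t$ be the history after $t$ rounds. We may assume that the $i$th pull of arm $k$ reads the entry $Z_{k,i}$ of an array of independent outcomes. Given $\cF_t$, the unread entries are still independent and have their original laws. In this appendix, $\cH$ is $[0,1]$-valued and $\Rad_T(\cH)\le\sqrt{dT}$.

\begin{lemma}[Martingale Bounds]\label{lem:mart}
Each inequality below holds with probability at least $1-e^{-s}$, simultaneously for all $\tau\le T$. Sums are over $t\le\tau$, and $U_t$ is adapted.
\begin{enumerate}
\item[(a)] If $W_t$ is predictable and $\bE[e^{U_t}|\cF_{t-1}]\le e^{W_t}$, then $\sum U_t\le\sum W_t+s$.
\item[(b)] If $U_t\in[0,1]$ and $m_t=\bE[U_t|\cF_{t-1}]$, then
\[
\sum U_t\le2\sum m_t+s,\qquad \sum m_t\le2\sum U_t+2s,\qquad \pm\sum(U_t-m_t)\le\sqrt{Ts/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the maximal inequality for the nonnegative supermartingale $\exp\sum(U_t-W_t)$. Part (b) follows from (a) and the conditional bounds $\bE e^{U}\le e^{2m}$, $\bE e^{-U}\le e^{-m/2}$ and $\bE e^{\lambda(U-m)}\le e^{\lambda^2/8}$.
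\end{proof}

\begin{lemma}[Weighted Deviations]\label{lem:weighted}
Let $Z_1,\dots,Z_n$ be independent, with $n\le2T$. For a fixed $b\in\mathbb R^n$, let $Y=\sup_h|\sum_ib_i(h(Z_i)-\bE h(Z_i))|$. Then for $\lambda\ge0$,
\[
\bE e^{\lambda Y}\le\exp\big(9\lambda\sqrt d\,\|b\|_2+\lambda^2\|b\|_2^2/8\big).
\]
\end{lemma}

\begin{proof}
Assume $\|b\|_2=1$. By the bounded differences inequality, it suffices to prove $\bE Y\le9\sqrt d$. Fix points $z_i$, and repeat $z_i$ exactly $m_i=\lceil Tb_i^2\rceil$ times. This gives at most $3T$ points. The sum $S_i$ of the $m_i$ signs attached to $z_i$ has the law of $\sigma_i|S_i|$, with $\sigma_i$ an independent sign. Khintchine's inequality gives $\bE|S_i|\ge\sqrt{m_i/2}\ge|b_i|\sqrt{T/2}$. By Jensen's inequality and the contraction principle,
\[
3\sqrt{dT}\ge\bE\sup_h\Big|\sum_iS_ih(z_i)\Big|
\ge\bE\sup_h\Big|\sum_i\sigma_i\bE|S_i|\,h(z_i)\Big|
\ge\sqrt{T/2}\;\bE\sup_h\Big|\sum_i\sigma_ib_ih(z_i)\Big|.
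\]
Symmetrization now gives $\bE Y\le6\sqrt{2d}\le9\sqrt d$.
\end{proof}

\begin{lemma}[Deviations along an Adaptive Path]\label{lem:path}
Suppose that $I_t\sim w_t$, where $w_t$ is predictable. With probability at least $1-2e^{-s}$,
\[
\max_{\tau\le T}\sup_h\Big|\sum_{t\le\tau}\big(h(Z_t)-P_{w_t}h\big)\Big|\le C\sqrt{(K+d+s)T}.
\]
\end{lemma}

\begin{proof}
For a count vector $n$, let $Y(n)=\sup_h|\sum_k\sum_{i\le n_k}(h(Z_{k,i})-P_kh)|$. Consider the vectors whose coordinates are multiples of $\lceil T/K\rceil$ and sum to at most $2T$. There are at most $\binom{3K}{K}\le8^K$ of them. Let $Y^*$ be the maximum of $Y$ over these vectors.

Rounding up the counts after $\tau$ rounds gives one of these vectors and adds only unread entries. Conditional Jensen's inequality therefore gives
\[
\sup_h\Big|\sum_{t\le\tau}\big(h(Z_t)-P_{I_t}h\big)\Big|\le\bE[Y^*|\cF_\tau].
\]
By Doob's inequality and Lemma~\ref{lem:weighted}, the right side exceeds $u$ for some $\tau$ with probability at most $8^K\exp(-\lambda u+9\lambda\sqrt{2dT}+\lambda^2T/4)$. For $u=9\sqrt{2dT}+\sqrt{T(K\log8+s)}$ and the best $\lambda$, this is $e^{-s}$.

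The remaining sum $\sum_{t\le\tau}(P_{I_t}-P_{w_t})h$ is linear in $(P_kh)_k\in[0,1]^K$, with coefficients that sum to zero. Its absolute value is therefore at most $\max_{S\subseteq\bK}\sum_{t\le\tau}(\I\{I_t\in S\}-w_t(S))$. Lemma~\ref{lem:mart}(b) and a union bound over $S$ bound this by $\sqrt{T(K+s)/2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}
Let $m_k$ be the expected number of pulls of arm $k$ under a policy with $D^\pi(B)\le0$. These numbers are finite because $P_kx\ge\mu$. By Wald's identity, the expected total of any bounded function $f$ is $P_mf$. Hence $B<P_mx\le B+1$ and $P_my\le c_yB\le c_yP_mx$. So $m/P_mx$ is feasible in \eqref{eq:lp}, and $P_mr\le\rho^*(B+1)$.

Let $\rho_\delta\le\rmax$ be the value of \eqref{eq:lp} with levels $c_y-\delta$, and let $p_\delta$ attain it. Mixing an optimizer of \eqref{eq:lp} with $q$, with weight $\delta/\epsilon$ on $q$, shows that $\rho_\delta\ge(1-\delta/\epsilon)\rho^*$. The vector $\mu p_\delta$ has total mass at most one. Putting the remaining mass on arm $0$ gives a mixture with $G=0$ and $\Phi=-V\mu\rho_\delta$.

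Now fix $w$ and write $G=G(w)$. The vector $u=w+(2G/\epsilon)q$ satisfies $P_uy\le(c_y-\delta)P_ux$ for every $y$, because $\epsilon-\delta\ge\epsilon/2$. Therefore
\[
P_wr\le P_ur\le\rho_\delta P_ux\le\rho_\delta(\mu+G+2G/\epsilon)\le\mu\rho_\delta+G/(2V).
\]
It follows that $\Phi(w)+V\mu\rho_\delta\ge G/2\ge0$. Thus $\min\Phi=-V\mu\rho_\delta$ and $G\le2\,\gap(w)$. Finally, since $1/V\ge\rho_\delta$,
\[
\gap(w)/V=G/V+\mu\rho_\delta-P_wr\ge\rho_\delta(\mu+G)-P_wr\ge\rho_\delta P_wx-P_wr.
\]
Together with the lower bound on $\rho_\delta$, this proves the last claim. \qed

\section{Performance Bounds for the Count-Normalized Policy}\label{app:count}
Let $n_{t,k}$, $Q_{t,k}$ and $\widehat P_{t,k}$ denote the values at the start of round $t$. Define
\[
\chi_t=\sum_k\frac{w_{t,k}^2}{n_{t,k}+2},\qquad
\theta_t=\frac1{\sum_k(n_{t,k}+2)}=\frac1{t-1+2K},\qquad
X_\tau=\sum_{t\le\tau}(\chi_t-\theta_t).
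\]
Expanding the square shows that
\begin{equation}\label{eq:chi}
\chi_t-\theta_t=\sum_k(n_{t,k}+2)\Big(\frac{w_{t,k}}{n_{t,k}+2}-\theta_t\Big)^2\ge0.
\end{equation}

\subsection{Drift and Estimation Bounds}

\begin{lemma}[Lyapunov Drift]\label{lem:drift}
With probability at least $1-3e^{-s}$, for all $\tau\le T$,
\[
\sum_{t\le\tau}h_t(Z_t)-\min_k\sum_{t\le\tau}P_kh_t+\frac{X_\tau}{2\eta}\le C\Big(\frac{\log K+s}{\eta}+\eta KT\Big).
\]
\end{lemma}

\begin{proof}
Let $L_t$ be the value of \eqref{eq:lyap} at the start of round $t$. Write $w=w_{t,I_t}$, $n=n_{t,I_t}$, $\ell=h_t(Z_t)$, $a=\eta\ell/(w+\eta\ell)$ and $b_t=w/(n+2)$. The update multiplies the weight of arm $I_t$ by $(1-a)(1-\frac1{n+2})$. We have $wa\le\eta$ and
\[
wa=\eta\ell-\frac{\eta^2\ell^2}{w+\eta\ell}\ge\eta\ell-\frac{\eta^2}{w+\eta}.
\]
Hence $\log(1+u)\le u$ gives
\[
L_{t+1}-L_t\le-wa-b_t+\frac{wa}{n+2}\le-\eta\ell-b_t+\frac{\eta^2}{w+\eta}+\frac{\eta}{n+2}.
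\]
Also $L_1=\log K$, and $L_{\tau+1}\ge-Q_{\tau+1,k}-\log(1+\tau)$ for each $k$. Summing over $t\le\tau$,
\begin{equation}\label{eq:sum}
\eta\sum h_t(Z_t)+\sum b_t\le\log K+\log(1+\tau)+Q_{\tau+1,k}
+\sum\frac{\eta^2}{w_{t,I_t}+\eta}+\sum\frac{\eta}{n_{t,I_t}+2}.
\end{equation}

We first bound the last three terms. Since $\bE[e^{Q_{t+1,k}-Q_{t,k}}|\cF_{t-1}]=1+\eta P_kh_t$, Lemma~\ref{lem:mart}(a) and a union bound give $Q_{\tau+1,k}\le\eta\sum P_kh_t+\log K+s$ for all $k$. The variable $\eta/(w_{t,I_t}+\eta)$ lies in $[0,1]$ and has conditional mean at most $\eta K$. So the next term is at most $\eta(2\eta KT+s)$ by Lemma~\ref{lem:mart}(b). The last term is at most $\eta\sum_k\log(1+n_{T+1,k})\le\eta\sqrt{KT}\le1+\eta^2KT$.

It remains to bound $\sum b_t$ from below. We have $\bE[b_t|\cF_{t-1}]=\chi_t$. By \eqref{eq:chi} and $2w_{t,k}\le n_{t,k}+2$,
\[
\bE[b_t^2|\cF_{t-1}]\le2\sum_kw_{t,k}\Big(\frac{w_{t,k}}{n_{t,k}+2}-\theta_t\Big)^2+2\theta_t^2\le\chi_t-\theta_t+2\theta_t^2.
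\]
Since $e^{-b}\le1-b+b^2/2$ for $b\ge0$, we get
\[
\bE[e^{-b_t}|\cF_{t-1}]\le\exp\big(-\theta_t-(\chi_t-\theta_t)/2+\theta_t^2\big).
\]
Moreover $\sum\theta_t^2\le1$ and $\sum_{t\le\tau}\theta_t\ge\log(1+\tau)-\log(2K)$. Lemma~\ref{lem:mart}(a) therefore gives
\[
\sum_{t\le\tau}b_t\ge\log(1+\tau)-\log(2K)+X_\tau/2-1-s.
\]
On substitution into \eqref{eq:sum}, the terms $\log(1+\tau)$ cancel. The claim follows because $\eta\le1$ and $K\ge2$.
\end{proof}

The estimation error in round $t$ is $e_t=\sup_h|\sum_kw_{t,k}(\widehat P_{t,k}-P_k)h|$. Both the weights and the counts depend on the data, so we need a bound that is uniform in them. A direct union bound over the counts would introduce a factor that grows with $T$. The next proof avoids this by treating lightly weighted arms separately.

\begin{lemma}[Cumulative Estimation Error]\label{lem:err}
Let $H=\lceil\Lambda+s\rceil$. With probability at least $1-3e^{-s}$, for all $\tau\le T$,
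\[
\sum_{t\le\tau}e_t\le C\sqrt{HT}\,\big(1+\sqrt{X_\tau}\big).
\]
\end{lemma}

\begin{proof}
Since $e_t\le1$, we may assume $T\ge H$. Let $J=\lfloor\log_2(T/H)\rfloor$ and
\[
\xi_{k,j}(h)=2^{-j/2}\sum_{i\le2^j}\big(h(Z_{k,i})-P_kh\big).
\]

\emph{Step 1: a uniform event.} A \emph{pattern} is a set $S\subseteq\bK$ together with integers $j_k\ge0$, $k\in S$, such that $\sum_{k\in S}2^{j_k}\le T$. Its \emph{norm} is $\sup_h(\sum_{k\in S}\xi_{k,j_k}(h)^2)^{1/2}$. The unit sphere of $\mathbb R^S$ has a $\frac12$-net with at most $5^K$ points. The norm is at most twice the maximum of $\sup_h|\sum_ku_k\xi_{k,j_k}(h)|$ over $u$ in this net. For each such $u$, Lemma~\ref{lem:weighted} applies with $\|b\|_2=1$. Hence the norm of a fixed pattern exceeds $C\sqrt{H+a}$ with probability at most $e^{-a}$, for any $a\ge0$.

Call a pattern \emph{central} if $\sum_{k\in S}|j_k-J|\le7H$. There are at most $3^K\binom{7H+K}{K}\le e^{7H}$ central patterns. For $1\le i\le J$, the $i$th \emph{flat} pattern has $S=\bK$ and $j_k=J-i$ for all $k$. It is a pattern because $K2^J\le T$. Take $a=8H$ for the central patterns and $a=H+i$ for the flat ones. With probability at least $1-2e^{-s}$, every central pattern has norm at most $C\sqrt H$, and for each $i$ the $i$th flat pattern has norm at most $C\sqrt{H+i}$.

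\emph{Step 2: one round.} Work on this event, fix $t$, and drop it from the notation. For the arms with $n_k\ge1$, put
\[
j_k=\lfloor\log_2n_k\rfloor,\qquad u_k=w_k2^{-j_k/2},\qquad i_k=(J-j_k)_+,\qquad A=\frac1H\sum_k2^{i_k/4}u_k.
\]
These arms contribute $\sum_ku_k\xi_{k,j_k}(h)$ to the error, and $\|u\|_2^2\le3\chi$ because $n_k+2\le3\cdot2^{j_k}$. Call such an arm \emph{light} if $i_k\ge1$ and $u_k\le2^{-i_k/8}A$.

We claim that the other pulled arms form a central pattern. Those with $i_k\ge1$ satisfy $2^{i_k/8}A<2^{i_k/4}u_k$. Summing over them gives $\sum2^{i_k/8}\le H$, and hence $\sum i_k\le5H$. Those with $j_k\ge J$ satisfy $\sum(j_k-J)\le\sum2^{j_k-J}\le T2^{-J}\le2H$. This proves the claim. By Cauchy--Schwarz, these arms contribute at most $C\sqrt{H\chi}$.

The restriction of $u$ to the light arms with $i_k=i$ has Euclidean norm at most $\sqrt H\,2^{-i/8}A$. By the bound on flat patterns, the light arms contribute at most
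\[
C\sum_{i\ge1}\sqrt{H+i}\,\sqrt H\,2^{-i/8}A\le CHA.
\]
Define $\varphi(n)=(n+1)^{-1/2}+(T/H)^{1/4}(n+1)^{-3/4}$. Since $2^{j_k}\ge(n_k+1)/2$, we have $HA\le2\sum_kw_k\varphi(n_k)$. An unpulled arm contributes at most $w_k\le w_k\varphi(0)$. Altogether,
\begin{equation}\label{eq:oneround}
e_t\le C\sqrt{H\chi_t}+C\sum_kw_{t,k}\varphi(n_{t,k}).
\end{equation}

\emph{Step 3: summation.} On every path, concavity gives
\[
\sum_{t\le T}\varphi(n_{t,I_t})\le\sum_k\Big(2n_{T+1,k}^{1/2}+4(T/H)^{1/4}n_{T+1,k}^{1/4}\Big)\le6\sqrt{HT}.
\]
Also $\varphi\le2\sqrt{T/H}$. By Lemma~\ref{lem:mart}(b), with probability at least $1-e^{-s}$,
\[
\sum_{t\le T}\sum_kw_{t,k}\varphi(n_{t,k})\le12\sqrt{HT}+4s\sqrt{T/H}\le16\sqrt{HT}.
\]
Finally, $\sum_{t\le\tau}\sqrt{\chi_t}\le\sum\sqrt{\theta_t}+\sum\sqrt{\chi_t-\theta_t}\le2\sqrt T+\sqrt{TX_\tau}$. Summing \eqref{eq:oneround} completes the proof.
\end{proof}

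\subsection{Proof of Theorem~\ref{thm:game}}
Denote the three quantities in the theorem by $S_1,S_2,S_3$, in order. If $p$ minimizes $F$, then $S_3\le\sum_{t\le\tau}P_ph_t\le\tau F^*\le S_1$. By the choice of $h_t$,
\[
P_{w_t}h_t\le F(w_t)\le P_{w_t}h_t+2e_t.
\]
Let $E=C\Gamma(1+s/\kappa)$ with $C$ large. By \eqref{eq:par}, $\kappa/\eta=\eta\Lambda T=\Gamma$. Apply Lemmas~\ref{lem:mart}(b), \ref{lem:drift} and \ref{lem:err}, using the AM--GM inequality in the last. With probability at least $1-8e^{-s}$, for all $\tau\le T$,
\[
\Big|S_2-\sum_{t\le\tau}P_{w_t}h_t\Big|\le E,\qquad
S_2-S_3+\frac{X_\tau}{2\eta}\le E,\qquad
2\sum_{t\le\tau}e_t\le\frac{X_\tau}{4\eta}+E.
\]
The first and third bounds give $-E\le S_1-S_2\le2E+X_\tau/(4\eta)$. Adding the second gives
\[
S_1-S_3+\frac{X_\tau}{4\eta}\le3E.
\]
Both $S_1-S_3$ and $X_\tau$ are nonnegative. Hence $S_1$ and $S_3$ are within $3E$ of $\tau F^*$, and $|S_1-S_2|\le5E$. Replacing $s$ by $s+\log8$ changes only the constant, since $\kappa\ge1$. \qed

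\section{Performance Bounds under the Budget}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For the analysis, extend every run to its full $T$ rounds and consider an infinite sequence of runs. They are independent and identically distributed. For one run, define
\[
\Xi=\sum_{t\le T}\gap(w_t)+\max_{\tau\le T}\ \sup_{f\in\cY\cup\{x,r\}}\Big|\sum_{t\le\tau}\big(f(Z_t)-P_{w_t}f\big)\Big|.
\]
Replacing $(K,d)$ by $(K+1,d+8)$ changes $\Gamma$ by a bounded factor. Theorem~\ref{thm:game} and Lemma~\ref{lem:path} thus give a universal $C_1$ with $\bP(\Xi>C_1\Gamma(1+s/\kappa))\le e^{-s}$ for all $s\ge0$. Consequently,
\[
\bE\,\Xi\le2C_1\Gamma,\qquad \bP(\Xi>2C_1\Gamma)\le\alpha.
\]
By Proposition~\ref{prop:oracle} and $1+\rmax\le1/V$, for all $\tau\le T$ and $y\in\cY$,
\begin{align}
\sum_{t\le\tau}\big(y-(c_y-\delta)x\big)(Z_t)&\le2\Xi,\label{eq:pen}\\
\sum_{t\le\tau}\big((1-\delta/\epsilon)\rho^*x-r\big)(Z_t)&\le\Xi/V,\label{eq:rew}\\
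\sum_{t\le T}x(Z_t)&\ge\mu T-2\Xi\ge2B-2\Xi.\label{eq:cost}
\end{align}

Take $C_0=24C_1+1$. Let $M$ be the index of the first run with $\Xi\le2C_1\Gamma$. By \eqref{eq:cost} and $B\ge C_0\Gamma$, the budget is exhausted by the end of run $M$. Let $\Sigma$ be the sum of $\Xi$ over the first $M$ runs. Since $\bE M\le2$, Wald's identity gives $\bE\Sigma\le4C_1\Gamma$. Also $\Sigma\le2C_1\Gamma$ with probability at least $1-\alpha$.

Sum \eqref{eq:pen} and \eqref{eq:rew} over the rounds that are actually executed. The total cost lies in $(B,B+1]$ and $c_y-\delta\in[0,1]$, so
\[
B\sup_yD_y^\pi(B)\le1+2\Sigma-\delta B,\qquad
{\tt REW}^\pi(B)\ge(1-\delta/\epsilon)\rho^*B-\Sigma/V.
\]
The stated bounds follow from ${\tt OPT}(B)\le\rho^*(B+1)$, $\rho^*\le\rmax$ and $\Gamma\ge1$.

For $\alpha=1/K$, we have $\kappa=O(\log K)$ and $T\le3B/\mu$, so $\Gamma=O(\sqrt{(K+d)B\log K/\mu})$. The final condition on $B$ then ensures $C_0\Gamma/B\le\epsilon/2$. \qed

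\subsection{Proof of Theorem~\ref{thm:noslater}}\label{app:noslater}
We treat the reward as one more constraint and find its level by an inexact Newton method, as in level-set methods \cite{aravkin}. Take $\cG$ and $G$ from Definition~\ref{def:game} with $\delta=0$. For $\lambda\in[0,1]$, define
\[
\cG_\lambda=\cG\cup\{\lambda-r\},\qquad \Psi_\lambda(w)=\max\{G(w),\lambda-P_wr\},\qquad \psi(\lambda)=\min_w\Psi_\lambda(w).
\]
Let $\lambda^*=\mu\rho^*$. As in Appendix~\ref{app:oracle}, some mixture has $G=0$ and reward $\lambda^*$. So $\lambda^*\in[0,1]$ and $\psi(\lambda^*)=0$.

\emph{The policy.} Start with $\lambda_1=1$. Phase $i$ is a fresh run of {\tt LyCount} on the arms $\{0\}\cup\bK$ and the class $(1+\cG_{\lambda_i})/2$, whose complexity parameter is at most $d+8$. Let $g_t\in\cG_{\lambda_i}$ be the selected functions, with time counted from the start of the phase. By Theorem~\ref{thm:game}, there is $E=C\Gamma\ge1$ such that, with conditional probability at least $1-\alpha/(2T)$, the three quantities
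\[
\sum_{t\le\tau}\Psi_{\lambda_i}(w_t),\qquad\sum_{t\le\tau}g_t(Z_t),\qquad\min_k\sum_{t\le\tau}P_kg_t
\]
stay within $E$ of $\tau\psi(\lambda_i)$.

End the phase at the first time $\tau_i$ at which the middle sum reaches $12E$. Let $\nu_i$ be the number of its rounds with $g_t=\lambda_i-r$, and set
\[
\lambda_{i+1}=\big(\lambda_i-10E/\max\{\nu_i,1\}\big)_+.
\]
If budget remains after $T$ rounds in total, pull arm $1$ until it is spent. For the analysis, extend the process to $T$ rounds. With probability at least $1-\alpha/2$, the guarantee above holds in every phase, and we assume that it does.

\emph{The number of phases.} The middle sum never exceeds $13E$, so each phase has $\sum_t\Psi_{\lambda_i}(w_t)\le15E$. A completed phase has $\tau_i\psi(\lambda_i)\le14E$ and $\min_k\sum_tP_kg_t\ge10E$. For any $\lambda$ and $w$, we have $\tau_i\Psi_\lambda(w)\ge\sum_tP_wg_t+\nu_i(\lambda-\lambda_i)$. Hence
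\begin{equation}\label{eq:minor}
\tau_i\psi(\lambda)\ge10E+\nu_i(\lambda-\lambda_i).
\end{equation}
Taking $\lambda=\lambda^*$ shows that $\nu_i\ge1$ and $\lambda_{i+1}=\lambda_i-10E/\nu_i\ge\lambda^*$.

If phase $i+1$ is also completed, apply \eqref{eq:minor} to it at $\lambda=\lambda_i$. This gives
\[
1+\nu_{i+1}/\nu_i\le1.4\,\tau_{i+1}/\tau_i.
\]
By the AM--GM inequality, $\nu_{i+1}/\tau_{i+1}^2\le\frac12\nu_i/\tau_i^2$. These ratios lie in $[T^{-2},1]$, so there are at most $2\log_2T+2$ phases. Since $\Psi_\lambda$ is nondecreasing in $\lambda$, the sum of $\Psi_{\lambda^*}(w_t)$ over all $T$ rounds is at most $C\Gamma\log T$.

\emph{Reward and violation.} Every $w$ satisfies $G(w)\le\Psi_{\lambda^*}(w)$ and $\rho^*P_wx-P_wr\le(1+\rmax)\Psi_{\lambda^*}(w)$. Apply Lemma~\ref{lem:path} to all $T$ rounds, with failure probability $\alpha/2$. Then on every prefix, the sum of $y-c_yx$ is at most $C\Gamma\log T$ for all $y$, and the sum of $\rho^*x-r$ is at most $C\rmax\Gamma\log T$. The cost of the $T$ rounds is at least $2B-C\Gamma\log T$, which exceeds $B$ under the hypothesis on $B$. Evaluating the prefix bounds when the budget is exhausted proves the theorem. \qed

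\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
With unit costs, every policy makes $N=\lfloor B\rfloor+1$ pulls. Let $N_k$ be the number of pulls of arm $k$.

\subsection{The Regret Bound}
An outcome consists of a reward and $2^v$ independent bits. The penalties are the bits, each with level $1/2$. This family has $2^v$ members, so its VC dimension is at most $v$.

A \emph{safe} arm has reward $0$ and bits of mean $1/2-\epsilon$. A \emph{risky} arm has reward $1$. In the instance $(a,i)$, all bits of the risky arms have mean $1/2$, except that bit $i$ has mean $1/2+\gamma$ on every risky arm other than $a$. Set $\gamma=\sqrt{\max\{K-1,v\}/(32N)}$. The hypothesis on $B$ ensures $\gamma\le\epsilon$ and $\gamma N\ge8$. We first find an instance $(a,i)$ with $\bE N_a\le3N/4$.

Suppose that $K-1\ge v$. Use $K-1$ risky arms, one safe arm, and $i=1$. Let $\bE_0$ refer to the instance in which bit $1$ is raised on all risky arms. The relative entropy of its history law with respect to that of $(a,1)$ is at most $4\gamma^2\bE_0N_a$. By Pinsker's and Jensen's inequalities, the average over $a$ of $\bE_{(a,1)}N_a$ is at most
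\[
\frac N{K-1}+N\sqrt{\frac{2\gamma^2N}{K-1}}\le\frac{3N}4.
\]

Suppose instead that $v>K-1$. Use two risky arms and make the rest safe. In the instance with no raised bit, some risky arm $a$ has $\bE_0N_a\le N/2$. Choose $i$ uniformly, and consider the first $N$ outcomes of the other risky arm under $(a,i)$. Their mixture law has $\chi^2$-divergence
\[
2^{-v}\big((1+4\gamma^2)^N-1\big)\le2^{-v}(e^{v/8}-1)\le1/4
\]
from the law with no raised bit. The total variation distance is thus at most $1/4$, and some $i$ has $\bE_{(a,i)}N_a\le3N/4$.

In the instance found, let $N_{\rm s}$ count the safe pulls. The constraint on bit $i$ gives $\gamma\,\bE[N-N_a-N_{\rm s}]\le\epsilon\,\bE N_{\rm s}$, so $\bE N_{\rm s}\ge\gamma N/(8\epsilon)$. The policy that pulls a safe arm with probability $1/(2\epsilon N)$, and arm $a$ otherwise, is feasible and earns $N-1/(2\epsilon)$. Therefore
\[
{\tt REG}^\pi(B)\ge\frac{\gamma N-4}{8\epsilon}\ge\frac{\gamma N}{16\epsilon},
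\]
which proves part (a). \qed

\subsection{The Budget Threshold}
The construction hides one feasible arm at the end of a chain of nested sets. Nothing can be learned about the next set in the chain until the current one has been sampled $v$ times.

\emph{The instance.} Outcomes are pairs $(a,b)\in\mathbb R^v\times\mathbb R$, and rewards are zero. The penalties are $y_\vartheta(a,b)=\I\{b>\langle\vartheta,a\rangle\}$ for $\vartheta\in\mathbb Q^v$, each with level $3/4$. This family has VC dimension at most $v$.

Let $J=\lfloor\log_{25}K\rfloor$, so that $N\le Jv/2$. Draw sets $\bK=A_0\supset A_1\supset\dots\supset A_J$, where $A_{j+1}$ is a uniform subset of $A_j$ of size $25^{J-j-1}$. Draw independent standard Gaussian vectors $s_0,\dots,s_{J-1}\in\mathbb R^v$. For a small $\zeta\in(0,1)$, put $\vartheta_j=\sum_{l<j}\zeta^{2l}s_l$ and $\vartheta^*=\vartheta_J$.

Every pull returns a standard Gaussian vector $a$. An arm in $A_j\setminus A_{j+1}$ returns
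\[
b=\langle\vartheta^*,a\rangle+\zeta^{2j+1}U,
\]
where $U$ is independent and uniform on $(0,1)$. The single arm $k^*\in A_J$ returns $b=\langle\vartheta^*,a\rangle$. By symmetry, $P_{k^*}y_\vartheta\le1/2$ for all $\vartheta$, so the instance is $\frac14$-Slater. On every other arm, $y_\vartheta\to1$ almost surely as $\vartheta\to\vartheta^*$. By Fatou's lemma, it suffices to prove that $\bE N_{k^*}\le N/8$ on average over this random instance.

\emph{Hiding the next set.} Call a pull of an arm in $A_j$ a \emph{$j$-pull}. For $j<J$, let $M_j$ be the number of $(j+1)$-pulls among the first $v$ $j$-pulls, or among all $j$-pulls if there are fewer. We claim that for small enough $\zeta$,
\begin{equation}\label{eq:hide}
\bE M_j\le\min\{v,N\}/24\qquad\text{for all }j<J.
\end{equation}
Fix $j$, and stop the history at the $v$th $j$-pull or after $N$ pulls. Generate the vectors $a$ from two independent Gaussian sequences: $a_1,a_2,\dots$ for the successive $j$-pulls, and another for the remaining pulls.

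Consider an idealized experiment. An arm in $A_l\setminus A_{l+1}$ with $l<j$ returns $b=\langle\vartheta_j,a\rangle+\zeta^{2l+1}U$, and every arm in $A_j$ returns $b=\langle\vartheta_{j+1},a\rangle$. Here the history is independent of $A_{j+1}$ given $A_j$, so $\bE M_j\le\min\{v,N\}/25$. To prove \eqref{eq:hide}, we show that the joint laws of the sets and the stopped history in the two experiments have total variation distance tending to zero with $\zeta$. We make the replacement in two steps.

First replace the responses of the arms outside $A_j$. Condition on everything except the variables $U$. Each such response is uniform on an interval of length at least $\zeta^{2j-1}$, and the replacement shifts it by $O(\zeta^{2j})$. The conditional distance is therefore $O(N\zeta)$, with a finite constant that depends on the conditioned Gaussian vectors. Bounded convergence handles the conditioning.

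The responses outside $A_j$ now do not involve $s_j$. Condition on everything except $s_j$, including the randomness of the policy. After subtracting $\langle\vartheta_j,a_i\rangle$ and dividing by $\zeta^{2j}$, the $i$th $j$-pull reveals
\[
o_i=\langle s_j,a_i\rangle+\zeta\,\omega_i(o_1,\dots,o_{i-1}).
\]
The term $\omega_i$ depends on earlier observations through the time of the pull and the choice of arm, and it is bounded uniformly in these observations and in $\zeta$. Set $\omega_i=0$ if that pull does not occur. The idealized experiment has $\omega=0$, and the stopped history is the same function of $o=(o_1,\dots,o_v)$ in both experiments.

Almost surely $a_1,\dots,a_v$ are linearly independent, so $(\langle s_j,a_i\rangle)_{i\le v}$ has a continuous density $f$. The triangular map $o\mapsto o-\zeta\omega(o)$ is a bijection that preserves Lebesgue measure. Thus $o$ has density $f(o-\zeta\omega(o))$, which tends to $f(o)$ pointwise. Scheff\'e's lemma and bounded convergence complete the proof of \eqref{eq:hide}.

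\emph{Counting pulls.} If there are fewer than $v$ $(J-1)$-pulls, then $N_{k^*}=M_{J-1}$. Otherwise there are at least $v$ $j$-pulls for every $j<J$, and so at least $v-M_j$ pulls in $A_j\setminus A_{j+1}$. In that case $N\ge Jv-\sum_jM_j$, which forces $\sum_jM_j\ge Jv/2$. By \eqref{eq:hide} and Markov's inequality, this has probability at most $1/12$. Therefore
\[
\bE N_{k^*}\le N/24+N/12=N/8.
\]
On some instance we thus have $D^\pi(B)\ge\frac{7N}{8B}-\frac34\ge\frac18$, which proves part (b). \qed

\end{document}
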